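# The Exact Privacy Cost of Time-Varying Noise Across Local Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Seif and Tandon proposed a differentially private version of SCAFFOLD in which a user lowers its noise from one local iteration to the next. The parameter server (PS) sees only the last local iterate, and the local learning rate is so small that the large early noise reaches this iterate almost undamped. We ask whether that noise protects the gradients computed after it. For convex smooth losses, we determine the worst-case Rényi leakage of a round for every noise schedule and mini-batch size, in the regime of small learning rate and small leakage per round. The answer is an extremal problem over power series with nonnegative coefficients. It improves on privacy amplification by iteration by a factor of up to $e$, and the constant $e$ is sharp. For geometric decay with ratio $\beta$, however, the leakage is at least $\beta$ times the composition bound at every learning rate. We also characterize the schedules that minimize leakage for a given total noise.**

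***Index Terms*—Federated learning, Rényi Differential Privacy, Noise Allocation, Privacy Amplification by Iteration.**

## I. Introduction

In federated learning, users save communication by taking several gradient steps between contacts with a parameter server (PS). When their data are heterogeneous, the local models drift apart. SCAFFOLD [2] corrects this drift with control variates. Differentially private versions were given by Chang, Seif and Tandon [1] and, with constant noise, by Noble, Bellet and Dieuleveut [3].

A distinctive proposal of [1], called Scheme 2, is to shrink the noise variance $\sigma_t^2$ geometrically across the $\tau$ local iterations *within* a round. Its leakage is bounded by composition, which charges $\sum_t\sigma_t^{-2}$, as though every local iterate were published. Yet the PS sees only the last one. Moreover, the convergence theorem of [1] requires $\eta L\tau\le 1/81$, where $\eta$ is the local learning rate and $L$ is the smoothness constant. The local dynamics are then close to a translation, and almost all of the early noise survives. For an exact translation the charge would be $\tau^2/\sum_t\sigma_t^2$, which can be smaller by a factor exponential in $\tau$. Which charge is correct?

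Existing analyses of hidden iterates do not decide this. Privacy amplification by iteration [4] masks a gradient with noise added at the same step or later. It has been combined with sampling [5], made exact for strongly convex losses with constant noise [6], and optimized for time-varying noise and more general update maps [7]. For convex losses and a decreasing schedule, it returns the composition bound. Shift Harnack inequalities [8], [9] do use earlier noise, but to mask a prescribed translation, whereas a gradient depends on the noise that precedes it. Linear losses have been proposed as a heuristic for last-iterate privacy [10], while nonconvex losses can make composition tight [11]. We know of no previous exact answer for decaying noise at a small learning rate.

**Main Contributions:** We show that neither charge is correct in general, and we identify the correct one, denoted by $\Psi$. Our lower bound holds at every learning rate, noise level and sampling rate. Our upper bound matches it to first order, with constants that do not depend on the dimension, the number of local iterations or the schedule. We deduce that early noise saves at most a factor $e$ over amplification by iteration, and that some schedules approach this saving. We also show that the obstruction is high-dimensional: if the drift caused by the noise is small compared with the sensitivity, only the total noise matters.

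## II. System Model & Problem Statement

Consider one user $k$ in one round of [1, Algorithm 1]. The user holds records $z_1,\dots,z_D$, receives $\mathbf w_0\in\mathbb R^d$, and computes
$$
\mathbf w_t=\mathbf w_{t-1}-\eta\Big(\frac1B\sum_{i\in\mathcal B_t}\nabla f(\mathbf w_{t-1};z_i)+\mathbf n_t-\mathbf c_k+\mathbf c\Big),\qquad t=1,\dots,\tau. \tag{1}
$$
Here $\mathcal B_t$ is a uniformly random subset of size $B=qD$, and $\mathbf n_t\sim\mathcal N(0,\sigma_t^2\mathbf I)$ with $\sigma_t>0$. All batches and noises are independent.

The PS knows which users participate, and it knows the control variates $\mathbf c$ and $\mathbf c_k$ from earlier messages. The user's new message is therefore equivalent to $\mathbf w_\tau$. We study privacy against the PS, so there is no amplification from user sampling.

**Definition 1.** *(Admissible loss) A loss is admissible if each $f(\cdot;z)$ is twice continuously differentiable, $0\preceq\nabla^2f\preceq L\mathbf I$, and $\|\nabla f(\mathbf w;z)-\nabla f(\mathbf w;z')\|\le\Delta$ for all $\mathbf w,z,z'$.*

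The last condition is the gradient sensitivity of [6]. It covers Lipschitz losses with a common regularizer.

**Definition 2.** *(Leakage of a round) For $\alpha>1$, let $D_\alpha(\mathsf P\|\mathsf Q)=\frac1{\alpha-1}\log\mathbb E_{\mathsf Q}[(d\mathsf P/d\mathsf Q)^\alpha]$. Define*
$$
\mathcal L_\alpha(d)=\frac{2D^2}{\alpha\Delta^2}\sup D_\alpha(\mathsf P\|\mathsf Q),\qquad \mathcal L_\alpha=\sup_d\mathcal L_\alpha(d),
$$
*where $\mathsf P,\mathsf Q$ are the laws of $\mathbf w_\tau$ on datasets that differ in one record. The first supremum is over admissible losses on $\mathbb R^d$, such pairs of datasets, and the public inputs $\mathbf w_0,\mathbf c,\mathbf c_k$.*

A round thus satisfies $(\alpha,\alpha\Delta^2\mathcal L_\alpha/2D^2)$-Rényi differential privacy (RDP). These guarantees add over the rounds in which the user participates [12].

Write $v_t=\sum_{j\le t}\sigma_j^2$, with $v_0=0$ and $V=v_\tau$. The two existing charges are
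$$
\Gamma=\sum_{t=1}^\tau\frac1{\sigma_t^2},\qquad
\Lambda=\min\Big\{\sum_{t=1}^\tau\frac{a_t^2}{\sigma_t^2}:\ \sum_{j\le t}a_j\le t\ \text{ for all }t,\ \ \sum_{j\le\tau}a_j=\tau\Big\}.
$$
The schedule enters the privacy theorems of [1] through $\Gamma$. For full batches and $\eta L\le2$, amplification by iteration [4, Theorem 22] gives $\mathcal L_\alpha\le\Lambda\le\Gamma$.

Our error terms involve
$$
\lambda=\eta L\tau,\qquad r=\frac{\Delta}{B\min_t\sigma_t},\qquad \mu=\frac{\Delta\sqrt\Gamma}{D}.
$$
Here $1/r$ is the smallest noise multiplier, and $\mu$ measures the leakage of one round under composition. We write $C$ for absolute constants and $C_\alpha$ for constants depending only on $\alpha$.

## III. Main Results & Discussions

We first determine the leakage and then draw consequences for noise allocation. The proofs are in the appendices.

**Definition 3.** *(Cost of a schedule) Let $\mathcal P$ be the set of power series $P(v)=\sum_{j\ge0}p_jv^j$ with all $p_j\ge0$ and $\int_0^VP<\infty$. Define*
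$$
\Psi=\sup_{0\ne P\in\mathcal P}\ \frac{\big(\sum_{t=1}^\tau\sqrt{P(v_{t-1})}\big)^2}{\int_0^VP(v)\,dv}. \tag{2}
$$

### A. Privacy Analysis

**Theorem 1.** *For every schedule, batch size, $\alpha>1$ and $\eta,L,\Delta>0$, we have $\mathcal L_\alpha\ge\Psi$.*

**Theorem 2.** *If $\lambda,r,\mu\le1$, then*
$$
\mathcal L_\alpha\le(1+C\lambda^{1/4})\,\Psi+C_\alpha(r+\mu)\,\Gamma .
$$

Hence $\mathcal L_\alpha/\Psi\to1$ as $\lambda,r,\mu\to0$ with the ratios $\sigma_t/\sigma_1$ fixed. By Corollary 1 below, the convergence is uniform over all nonincreasing schedules of all lengths.

The formula has the following meaning. The PS can apply a Hermite polynomial of degree $j+1$ to each coordinate of the final iterate and sum the results. The squared response of this statistic to a suitably directed push at step $t$ is proportional to $v_{t-1}^j$. Statistics of high degree therefore discount early noise, even when the dynamics preserve it. A record can push on such a statistic with curvature only $O(d^{-1/2})$, so a small learning rate does not prevent the attack. Theorem 2 says that, to first order, no attack does better than a combination of these.

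The attack needs a large dimension. Let
$$
\gamma=\eta L\sqrt{dV}/\Delta .
$$
The noise moves the local model by about $\eta\sqrt{dV}$, so $\gamma$ compares the resulting change in a gradient with the sensitivity.

**Theorem 3.** *If $\lambda,r,\mu\le1$, then*
$$
\frac{\tau^2}{V}\le\mathcal L_\alpha(d)\le\Big(\frac{\tau}{\sqrt V}+(\lambda+\gamma)\sqrt\Lambda\Big)^2+C_\alpha(r+\mu)\,\Gamma .
$$

When this drift is also small, the leakage is therefore asymptotic to $\tau^2/V$. The limits of small learning rate and large dimension do not commute in general.

### B. Noise Allocation

The cost $\Psi$ is the value of a convex program in $\tau$ variables.

**Proposition 1.** *With $\pi$ ranging over positive probability vectors and $0^0=1$,*
$$
\Psi=\inf_\pi\ \sup_{j\ge0}\ \frac{j+1}{V}\sum_{t=1}^\tau\frac{(v_{t-1}/V)^j}{\pi_t}.
$$

**Corollary 1.** *Every schedule satisfies $\Lambda/e\le\Psi\le\Lambda$. The constant $e$ cannot be reduced, even for decreasing schedules with $\tau=2$. For nonincreasing schedules, $\Lambda=\Gamma$.*

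Amplification by iteration is thus not tight at small learning rates. By Theorem 1, however, no dimension-free analysis can improve it by more than a factor $e$, at any learning rate.

**Corollary 2.** *For Scheme 2 of [1], where $\sigma_t^2=\beta^{t-1}\sigma_1^2$ with $\beta\in(0,1]$, we have $\beta\Gamma\le\Psi\le\Gamma$.*

Hiding the local iterates of Scheme 2 therefore gains at most a factor $1/\beta$ in the worst case, however large the total decay over the round.

The leading noise term in the convergence bound [1, Theorem 3] depends on a round's schedule only through its total variance. It is natural, then, to minimize leakage for a given $V$.

**Corollary 3.** *We have $\Psi\ge\tau^2/V$, with equality if and only if*
$$
\frac1\tau\sum_{t=1}^\tau\Big(\frac{v_{t-1}}V\Big)^j\le\frac1{j+1}\qquad\text{for all }j\ge1. \tag{3}
$$

By comparison, $\Lambda=\tau^2/V$ only if $v_t\le tV/\tau$ for every $t$. Condition (3) is strictly weaker, and it admits some decreasing schedules.

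## IV. Numerical Examples

*Two local iterations.* Condition (3) reads $(j+1)(\sigma_1^2/V)^j\le2$ for all $j\ge1$. The binding case is $j=3$, which gives $\sigma_1^2\le2^{-1/3}V$. About 79% of the variance can thus be placed in the first iteration at no first-order cost. At this threshold $\Psi=4/V$, while $\Lambda=\Gamma\approx6.11/V$.

*Scheme 2 with $\tau=50$ and $\beta=0.9$.* In units of $\tau^2/V$, we have $\Gamma\approx6.91$ and $\Psi\ge6.22$. The linear-loss estimate is therefore too small by a factor of more than six, at every learning rate. In contrast, if $\lambda+\gamma\le0.03$, the leading term of the upper bound in Theorem 3 is below $1.17$ in the same units.

## V. Conclusion

We determined how much noise injected early in a round protects later gradients. In the worst case the cost of a schedule is $\Psi$, which lies within a sharp factor $e$ of amplification by iteration. When the noise-induced drift is small, the cost falls to $\tau^2/V$.

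Our upper bounds are first-order statements, and their constants have not been optimized for numerical accounting. The lower bound concerns one round, with a loss adapted to that round's public inputs. Whether one loss can attain it in every round of an honest execution remains open, as does the exact leakage when $\eta L\tau$ is not small.

## Appendix A: Proofs of Proposition 1 and the Corollaries

We first show that
$$
\Lambda=\max_{0\le h_1\le\dots\le h_\tau,\ h\neq0}\frac{(\sum_th_t)^2}{\sum_t\sigma_t^2h_t^2}. \tag{4}
$$
For feasible $a$, put $\zeta_t=t-\sum_{j\le t}a_j\ge0$. For nondecreasing $h$,
$$
\sum_t(a_t-1)h_t=\sum_{t<\tau}\zeta_t(h_{t+1}-h_t)\ge0.
$$
Cauchy–Schwarz then bounds each ratio in (4) by $\Lambda$.

Conversely, let $a$ be the minimizer and set $h_t=a_t/\sigma_t^2$. Moving mass from $a_t$ to $a_{t+1}$ is always feasible, so $h_{t+1}\ge h_t$. The reverse move is feasible when $\zeta_t>0$, and then $h_{t+1}=h_t$. In particular, $h$ is constant up to the first zero of $\zeta$, which gives $h_1>0$. Finally, $\sum h_t=\sum a_th_t=\sum\sigma_t^2h_t^2=\Lambda$. This proves (4).

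**Lemma 1.** *If $m\ge0$ is nonincreasing and integrable on $(0,V)$, some $P\in\mathcal P$ satisfies $P(V-s)\ge m(s)$ for all $s\in(0,V)$ and $\int_0^V P\le e\int_0^V m$.*

*Proof.* Let $a(y)$ be the length of $\{m>y\}$. Integrating over the levels $y>0$ with $a(y)>0$,
$$
m(s)\le\int\mathbf 1\{s\le a(y)\}\,dy\le\int e^{1-s/a(y)}\,dy .
$$
The right side is a power series in $V-s$ with nonnegative coefficients. Its integral is at most $e\int a(y)\,dy=e\int m$. ∎

*Proof of Proposition 1.* Normalize $\int P=1$. The vector $(P(v_{t-1}))_t$ then ranges over mixtures of the vectors $\big((j+1)v_{t-1}^j/V^{j+1}\big)_t$. These tend to zero as $j\to\infty$, so their closed convex hull is compact. For $y\ge0$ we have $(\sum_t\sqrt{y_t})^2=\inf_\pi\sum_ty_t/\pi_t$. The last sum is linear in $y$ and convex in $\pi$, so the minimax theorem gives the claim. ∎

*Proof of Corollary 1.* Given $P$, put $h_t=\sqrt{P(v_{t-1})}$. Since $P$ is nondecreasing, $\int P\ge\sum\sigma_t^2h_t^2$, and (4) gives $\Psi\le\Lambda$.

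Conversely, take an optimal $h$ in (4), and let $m(V-v)=h_t^2$ for $v\in[v_{t-1},v_t)$. Lemma 1 gives $\Psi\ge\Lambda/e$. For nonincreasing schedules, $h_t=\sigma_t^{-2}$ is allowed in (4), so $\Lambda=\Gamma$.

For sharpness, let $\tau=2$ and $x=\sigma_1^2/V$. Then
$$
\sup_j\,(j+1)x^j\le\frac1{ex\log(1/x)}\le\frac1{ex(1-x)}=\frac{V\Gamma}e .
$$
Thus $P(v_1)\le(\Gamma/e)\int P$, while $P(0)\le V^{-1}\int P$. It follows that $\sqrt\Psi\le V^{-1/2}+\sqrt{\Gamma/e}$, and $\Psi/\Gamma\to1/e$ as $x\to1$. ∎

*Proof of Corollary 2.* We have $\sigma_t^2=\sigma_1^2-(1-\beta)v_{t-1}$ and $(1-\beta)V<\sigma_1^2$. Hence $P(v)=(\sigma_1^2-(1-\beta)v)^{-2}$ belongs to $\mathcal P$. It satisfies $\sqrt{P(v_{t-1})}=\sigma_t^{-2}$ and $\int_{v_{t-1}}^{v_t}P=1/(\beta\sigma_t^2)$. The ratio in (2) is therefore $\beta\Gamma$. The upper bound follows from Corollary 1. ∎

*Proof of Corollary 3.* The choice $P=1$ gives $\Psi\ge\tau^2/V$. If (3) holds, the uniform $\pi$ in Proposition 1 gives equality. If (3) fails for some $j$, the ratio in (2) for $P=1+\epsilon(v/V)^j$ has positive derivative at $\epsilon=0$. ∎

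## Appendix B: Proof of Theorem 1

From now on, let $X_t=(\mathbf w_0-\mathbf w_t)/\eta$. Write $\mathbf n_t=W(v_t)-W(v_{t-1})$ for a standard Brownian motion $W$ in $\mathbb R^d$.

**Lemma 2.** *If $Z\sim\mathcal N(0,\nu)$ and $S$ is bounded and independent of $Z$, then $D_\alpha(Z+S\,\|\,Z)\ge\alpha(\mathbb ES)^2/2\nu$.*

*Proof.* The inequalities of Jensen and Hölder give
$$
\theta\,\mathbb ES+\frac{\theta^2\nu}2\le\log\mathbb Ee^{\theta(Z+S)}\le\frac{\alpha-1}\alpha D_\alpha+\frac{\alpha\theta^2\nu}{2(\alpha-1)} .
$$
Take $\theta=(\alpha-1)\mathbb ES/\nu$. ∎

**Step 1: A scalar test function.** In (2) it suffices to consider polynomials $P$ with $P(0)>0$. Define the Hermite polynomials by $e^{\theta x-\theta^2v/2}=\sum_j\theta^j\mathrm{He}_j(x;v)/j!$. For a scalar Brownian motion $W_1$, the processes $\mathrm{He}_j(W_1(v);v)$ are orthogonal martingales with second moments $j!\,v^j$. Also $\partial_x\mathrm{He}_{j+1}=(j+1)\mathrm{He}_j$. Put
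$$
\psi(x)=\sum_j\frac{\sqrt{p_j}\ \mathrm{He}_{j+1}(x;V)}{(j+1)\sqrt{j!}},\qquad \psi_t(x)=\mathbb E\,\psi\big(x+W_1(V-v_{t-1})\big).
$$
Then
$$
m_t:=\mathbb E\,\psi_t'(W_1(v_{t-1}))^2=P(v_{t-1}),\qquad \nu:=\operatorname{Var}\psi(W_1(V))=\int_0^VP .
$$
Multiply $\psi$ by a wide smooth cutoff, and redefine $\psi_t,m_t,\nu$ accordingly. This changes $m_t$ and $\nu$ arbitrarily little. We may therefore assume that $\psi\in C_c^\infty$, that all $m_t>0$, and that $(\sum_t\sqrt{m_t})^2/\nu$ is as close to $\Psi$ as we wish.

**Step 2: One potential for all iterations.** For $x\in\mathbb R^d$, define
$$
A(x)=\frac1d\sum_i\cos x_i,\qquad M_t(x)=\frac1d\sum_i\psi_t(x_i)-\mathbb E\psi(W_1(V)),\qquad N_t(x)=\frac1d\sum_i\psi_t'(x_i)^2 .
$$
At $x=W(v_{t-1})$, these converge in probability to $e^{-v_{t-1}/2}$, $0$ and $m_t$ as $d\to\infty$. In particular, $A$ identifies the current iteration. Each of the three functions has gradient $O(d^{-1/2})$ and Hessian of operator norm $O(d^{-1})$, uniformly in $x$.

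Fix $\delta>0$. Choose smooth compactly supported functions $\chi_t:\mathbb R^2\to[0,1]$ such that:

- $\chi_t=1$ near $(e^{-v_{t-1}/2},m_t)$;
- $\chi_t=0$ when its second argument exceeds $(1+\delta)^2m_t$;
- the supports have disjoint projections on the first coordinate.

Choose $\omega\in C_c^\infty(\mathbb R)$ equal to the identity near $0$, with $|\omega'|\le1$. Set
$$
U=\sqrt d\,\sum_tm_t^{-1/2}\,\omega(M_t)\,\chi_t(A,N_t).
$$
At most one summand is active at any point, and $\sqrt d\,\|\nabla M_t\|=\sqrt{N_t}$. Hence $\|\nabla U\|\le1+\delta+O(\sup|\omega|)$. Taking $\sup|\omega|$ small, independently of $d$, we obtain everywhere
$$
\|\nabla U\|\le1+2\delta,\qquad\|\nabla^2U\|=O(d^{-1/2}). \tag{5}
$$
With probability tending to one,
$$
\nabla U(W(v_{t-1}))=(d\,m_t)^{-1/2}\big(\psi_t'(W_i(v_{t-1}))\big)_{i\le d}. \tag{6}
$$

**Step 3: The datasets.** Let $\Delta'=\Delta/(1+2\delta)$ and $\rho=(\Delta/\eta)\sup\|\nabla^2U\|=O(d^{-1/2})$. Define
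$$
f(\mathbf w;z')=\tfrac\rho2\|\mathbf w\|^2,\qquad f(\mathbf w;z)=\tfrac\rho2\|\mathbf w\|^2-\eta\Delta'U(-\mathbf w/\eta).
$$
Both Hessians lie between $0$ and $2\rho\mathbf I$, and the gradients differ by at most $\Delta$. The loss is therefore admissible for large $d$.

Take $\mathbf w_0=\mathbf c=\mathbf c_k=0$, and compare the datasets $(z,z',\dots,z')$ and $(z',\dots,z')$. With common noise and $b_t=\mathbf 1\{1\in\mathcal B_t\}$, the two runs are
$$
X_t=(1-\eta\rho)X_{t-1}+\frac{\Delta'b_t}B\nabla U(X_{t-1})+\mathbf n_t,\qquad X_t'=(1-\eta\rho)X_{t-1}'+\mathbf n_t .
$$
We have $\|X_t-X_t'\|=O(1)$ and $\|X_t'-W(v_t)\|=O_{\mathbb P}(\rho\sqrt d)=O_{\mathbb P}(1)$. By (5),
$$
X_\tau-X_\tau'=\frac{\Delta'}B\sum_tb_t\nabla U(W(v_{t-1}))+o_{\mathbb P}(1).
$$

**Step 4: The test.** Let $T(x)=d^{-1/2}\sum_i\psi(x_i)$. Its gradient is bounded and its Hessian is $O(d^{-1/2})$. Note that $\mathbb E[\psi'(W_1(V))\psi_t'(W_1(v_{t-1}))]=m_t$. By (6) and the law of large numbers,
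$$
T(X_\tau)-T(X_\tau')=\langle\nabla T(W(V)),X_\tau-X'_\tau\rangle+o_{\mathbb P}(1)=S+o_{\mathbb P}(1),
$$
where $S=(\Delta'/B)\sum_tb_t\sqrt{m_t}$.

The coordinates of $X_\tau'$ are i.i.d. centered Gaussians with variance tending to $V$, and they are independent of the batches. After subtracting $\mathbb ET(X_\tau')$, the statistics $T(X_\tau)$ and $T(X'_\tau)$ therefore converge in law to $Z+S$ and $Z$, with $Z$ as in Lemma 2.

Rényi divergence satisfies data processing and is jointly lower semicontinuous under weak convergence [13]. Since $\mathbb ES=(\Delta'/D)\sum_t\sqrt{m_t}$, Lemma 2 gives
$$
\mathcal L_\alpha\ge\frac{(\sum_t\sqrt{m_t})^2}{(1+2\delta)^2\,\nu}.
$$
Let $\delta\to0$ and use Step 1. ∎

## Appendix C: Proofs of Theorems 2 and 3

Let record $1$ be $z$ under $\mathsf P$ and $z'$ under $\mathsf Q$. All expectations refer to the run with $z'$. Put
$$
u(x)=\frac{\nabla f(\mathbf w_0-\eta x;z)-\nabla f(\mathbf w_0-\eta x;z')}{\Delta},\qquad\text{so that }\|u\|\le1 .
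$$
For $F\in C_c^\infty(\mathbb R^d)$, let $\Phi=F(X_\tau)$, and let $G_t$ be the gradient of $\Phi$ with respect to $\mathbf n_t$.

### 1) Reduction to a variance inequality

**Lemma 3.** *Let $r,\mu\le1$. Suppose that for all $F$,*
$$
\sum_t\mathbb E\langle u(X_{t-1}),G_t\rangle\le\sqrt{\Theta\operatorname{Var}\Phi}. \tag{7}
$$
*Then $D_\alpha(\mathsf P\|\mathsf Q)\le\frac{\alpha\Delta^2}{2D^2}\big(\Theta+C_\alpha(r+\mu)\Gamma\big)$.*

*Proof.* By Gaussian integration by parts, the left side of (7) equals $\mathbb E[\Phi\sum_t\langle u(X_{t-1}),\mathbf n_t\rangle/\sigma_t^2]$. Thus (7) always holds with $\Gamma$ in place of $\Theta$, and we may assume $\Theta\le\Gamma$. Put $r_t=\Delta/(B\sigma_t)$, so that $q^2\sum_t r_t^2=\mu^2$.

We use the standard coupling for sampling without replacement. Draw $B-1$ indices uniformly from $\{2,\dots,D\}$. Complete the batch with index $1$ with probability $q$, and otherwise with a uniform unused index in $\{2,\dots,D\}$. Let $y_t'$ be the change in the batch gradient when this last record is replaced by $z'$, and let $y_t=\Delta u(X_{t-1})/B$. Both vectors have norm at most $\Delta/B$. Define
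$$
E_t(y)=\exp\Big(\frac{\langle y,\mathbf n_t\rangle}{\sigma_t^2}-\frac{\|y\|^2}{2\sigma_t^2}\Big),\qquad Y_t=q\big(E_t(y_t'+y_t)-E_t(y_t')\big).
$$
Let $\xi_t=\mathbb E[Y_t\mid X_0,\dots,X_t]$. The two transition densities are Gaussian mixtures that differ only on batches containing index $1$. By Bayes' rule, their ratio is $1+\xi_t$.

Conditionally on the past and the current batch, $Y_t$ is centered and has $L^p$ norm at most $C_pqr_t$, for each $p\ge2$. Under the same conditioning, the remainder $Y_t-q\langle y_t,\mathbf n_t\rangle/\sigma_t^2$ is centered and has $L^2$ norm at most $Cqr_t^2$. These remainders are orthogonal, so their sum has $L^2$ norm at most $Cr\mu$.

Let $\ell_t=\prod_{j\le t}(1+\xi_j)$. The inequalities of Burkholder and Minkowski give
$$
\|\ell_t-1\|_p^2\le C_p\sum_{j\le t}q^2r_j^2\,\|\ell_{j-1}\|_p^2 .
$$
Since $\mu\le1$, Grönwall's lemma yields $\|\ell_t-1\|_p\le C_p\mu$. Moreover, $\ell_\tau-1-\sum_t\xi_t=\sum_t(\ell_{t-1}-1)\xi_t$ is a sum of orthogonal terms, so its $L^2$ norm is at most $C\mu^2$.

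The likelihood ratio of the released iterate is $1+h$, where $h=\mathbb E[\ell_\tau-1\mid X_\tau]$. The Markov property gives $\mathbb E[\Phi\xi_t]=\mathbb E[\Phi Y_t]$. Since $qy_t=(\Delta/D)u(X_{t-1})$, the preceding bounds and (7) give
$$
\mathbb E[\Phi h]\le\Big(\frac\Delta D\sqrt\Theta+C\mu(r+\mu)\Big)\sqrt{\operatorname{Var}\Phi}.
$$
By density of the test functions, the factor in parentheses bounds $\|h\|_2$. Finally, for $h\ge-1$,
$$
(1+h)^\alpha\le1+\alpha h+\tfrac{\alpha(\alpha-1)}2h^2+C_\alpha\big(|h|^3+|h|^{\max(\alpha,3)}\big).
$$
As $\mathbb Eh=0$ and $\|h\|_p\le C_p\mu$, we get $D_\alpha\le\frac\alpha2\|h\|_2^2+C_\alpha\mu^3$. This proves the lemma. ∎

### 2) The Wiener chaos of the final iterate

Since $\mathbb E\sqrt{\operatorname{Var}(\Phi\mid\mathcal B_1,\dots,\mathcal B_\tau)}\le\sqrt{\operatorname{Var}\Phi}$, it suffices to prove (7) with the batches fixed. We fix them and normalize $\operatorname{Var}\Phi=1$. The case of zero variance is trivial.

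Let $\mathcal F_v$ be the filtration of $W$, and put $m_t=\mathbb E\|\mathbb E[G_t\mid\mathcal F_{v_{t-1}}]\|^2$. The left side of (7) is at most $\sum_t\sqrt{m_t}$.

The Malliavin derivative of $\Phi$ is $G(v)=G_t$ for $v\in[v_{t-1},v_t)$. Put
$$
g(v)=\mathbb E[G(v)\mid\mathcal F_v],\qquad m(s)=\mathbb E\|g(V-s)\|^2 .
$$
The variable $s$ is the variance still to be injected. The Clark–Ocone formula $\Phi=\mathbb E\Phi+\int_0^V\langle g,dW\rangle$ [14, Ch. 1] gives $\int_0^Vm=1$.

The chain rule gives $G_{t-1}=(\mathbf I-\eta H_t)G_t$, where the batch Hessian $H_t$ at $\mathbf w_{t-1}$ is $\mathcal F_{v_{t-1}}$-measurable. Consequently, for $v'<v$,
$$
\mathbb E[G(v')\mid\mathcal F_v]=J\,g(v),\qquad\|J\|\le1,\qquad\|J-\mathbf I\|\le\lambda, \tag{8}
$$
where $J$ is a product of at most $\tau$ factors $\mathbf I-\eta H_t$. In particular, $m$ is nonincreasing on $(0,V]$, and $m_t=m(V-v_{t-1})$.

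Expand $\Phi$ in iterated Wiener integrals. Index the kernels by finite sets $A\subset(0,V)$, where a point $s$ stands for time $V-s$. Let $\varphi(A)$ be the Euclidean norm of the kernel at $A$, with $\varphi(\emptyset)=0$. Let $dA$ be Lebesgue measure on increasing tuples, summed over all lengths, with unit mass at $\emptyset$. Then $\varphi^2dA$ is a probability measure, the spectral measure in the sense of [15].

We use two standard facts [14, Ch. 1]. First, $G(V-s)$ has at $A$ the kernel of $\Phi$ at $A\cup s$. Second, conditioning on $\mathcal F_{V-a}$ retains exactly the sets $A\subset(a,V)$. The Itô isometry, (8) and the reverse triangle inequality now give, for almost all $0<a<s<V$,
$$
m(a)=\int_{A\subset(a,V)}\varphi(A\cup a)^2\,dA, \tag{9}
$$
$$
\int_{A\subset(a,V)}\big(\varphi(A\cup s)-\varphi(A\cup a)\big)^2dA\le\lambda^2m(a). \tag{10}
$$
Thus $m$ is the density of the smallest point under $\varphi^2dA$, and moving that point upward barely changes $\varphi$. The next lemma extends this to the $n$ smallest points.

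Fix an integer $n\ge2$. Let $b_n(A)$ be the $n$-th smallest point of $A$, or $V$ if $|A|<n$. For a nonempty finite set $E$, let $\bar\varphi(E)$ be the average of $\varphi$ when the $\min(n,|E|)$ smallest points of $E$ are redrawn independently and uniformly in $(0,b_{n+1}(E))$. Put $\bar\varphi(\emptyset)=0$. This averaging is an orthogonal projection in $L^2(dE)$, so $\int\bar\varphi^2\le1$.

**Lemma 4.** *We have $\int(\varphi-\bar\varphi)^2dE\le16n\lambda$.*

*Proof.* A set $E$ can be written as $A\cup s$ with $s<b_n(A)$ in at most $n$ ways, and then $b_{n+1}(E)=b_n(A)$. Hence, for any function $R\ge0$,
$$
\int dA\int_0^{b_n(A)}R(A\cup s)\,ds\le n\int R(E)\,dE. \tag{11}
$$

Put $\kappa=n/\lambda\ge2$. Call $E$ *exceptional* if $\min E<b_{n+1}(E)/\kappa$, and let $p$ be the mass of these sets under $\varphi^2dE$. Write an exceptional set as $A\cup a$ with $a$ its minimum, so that $\kappa a<b_n(A)$. Average the inequality
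$$
\varphi(A\cup a)^2\le2\varphi(A\cup s)^2+2\big(\varphi(A\cup s)-\varphi(A\cup a)\big)^2
$$
over $s\in(\kappa a/2,\kappa a)$, and integrate over the exceptional pairs $(A,a)$. By (10), the second term contributes at most $2\lambda^2$. For the first, use $\int_{s/\kappa}^{2s/\kappa}\frac{2\,da}{\kappa a}=\frac{2\log2}\kappa$ and (11). This gives
$$
p\le2\lambda^2+\frac{4n\log2}{\kappa}\le5\lambda .
$$

The Efron–Stein inequality [16] bounds the variance of a function of independent variables by the sum of its expected one-variable conditional variances. Applied to the redrawn points, it gives
$$
\int(\varphi-\bar\varphi)^2dE\le\int dA\ \inf_{c\in\mathbb R}\int_0^{b}\big(\varphi(A\cup s)-c\big)^2ds,\qquad b=b_n(A). \tag{12}
$$

If $A$ has a point below $b/\kappa$, take $c=0$. Every set $A\cup s$ in the inner integral is then exceptional.

Otherwise, let $c$ be the mean of $\varphi(A\cup s)$ over $s\in(b/\kappa,b)$. By Jensen's inequality, the range $s<b/\kappa$ contributes at most
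$$
2\int_0^{b/\kappa}\varphi(A\cup s)^2ds+\frac2{\kappa-1}\int_0^b\varphi(A\cup s)^2ds,
$$
and the first of these integrals involves only exceptional sets. On the range $s>b/\kappa$, replacing $c$ by $\varphi(A\cup a)$ can only increase the integral. Average this replacement over $a\in(b/2\kappa,b/\kappa)$. The averaging density is at most $2/a$, and we have $A\subset(a,V)$ and $a<s<2\kappa a$. By (10), the total contribution of this range to (12) is at most
$$
\int_0^V\frac2a\cdot2\kappa a\cdot\lambda^2m(a)\,da=4\kappa\lambda^2 .
$$

Applying (11) to the other contributions, we bound (12) by
$$
2np+\frac{2n}{\kappa-1}+4\kappa\lambda^2\le10n\lambda+4\lambda+4n\lambda\le16n\lambda. \qquad∎
$$

### 3) Proof of Theorem 2

We construct a majorant of $m$ in $\mathcal P$ whose integral is close to $1$. Put $\delta=1/n$.

Let $\bar m$ be the density of the smallest point under $\bar\varphi^2dE$. The minimum of $j$ uniform points in $(0,b)$ has density proportional to $(b-s)_+^{j-1}$. Hence $\bar m$ is a nonnegative mixture of the functions
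$$
(V-s)^{j-1}\quad(1\le j\le n),\qquad\qquad(b-s)_+^{n-1}\quad(0<b<V).
$$
In particular, $\bar m$ is nonincreasing.

Replace $s$ by $s/(1+\delta)$ in these functions. One of the first kind becomes a polynomial in $V-s$ with nonnegative coefficients, and its integral grows by a factor of at most $1+\delta$. One of the second kind is bounded by
$$
b^{n-1}\exp\Big(-\frac{(n-1)s}{(1+\delta)b}\Big).
$$
This is a power series in $V-s$ with nonnegative coefficients, and its integral is at most $(1+\delta)\frac n{n-1}$ times the original integral $b^n/n$. Setting $\tilde m=(1+\delta)\bar m$, we obtain $P_1\in\mathcal P$ with
$$
P_1(V-s)\ge\tilde m\Big(\frac s{1+\delta}\Big),\qquad\int_0^VP_1\le(1+\delta)^2\frac n{n-1}.
$$

Next, $\varphi^2\le(1+\delta)\bar\varphi^2+(1+1/\delta)(\varphi-\bar\varphi)^2$. By (9) and Lemma 4,
$$
\int_0^V(m-\tilde m)_+\le16n(n+1)\lambda .
$$
Let $a(y)$ and $\tilde a(y)$ be the lengths of $\{m>y\}$ and $\{\tilde m>y\}$. Both sets are initial intervals, so $\int(a-\tilde a)_+dy=\int(m-\tilde m)_+ds$.

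Call a level $y$ *bad* if $a(y)>(1+\delta)\tilde a(y)$. At such a level, $a\le(n+1)(a-\tilde a)$. Splitting the layer-cake representation of $m$ gives, for almost every $s$,
$$
m(s)\le\tilde m\Big(\frac s{1+\delta}\Big)+\int_{y\text{ bad}}\mathbf 1\{s<a(y)\}\,dy .
$$
The last term is nonincreasing in $s$, with integral at most $16n(n+1)^2\lambda$. Let $P_2$ be its majorant from Lemma 1, and put $P=P_1+P_2$.

Then $P(V-s)\ge m(s)$ almost everywhere. Continuity of $P$ on $[0,V)$ and monotonicity of $m$ give $P(v_{t-1})\ge m_t$ for every $t$. With $n=\lceil2\lambda^{-1/4}\rceil$,
$$
\int_0^VP\le\frac{(n+1)^2}{n(n-1)}+16e\,n(n+1)^2\lambda\le1+C\lambda^{1/4}.
$$
By (2), $(\sum_t\sqrt{m_t})^2\le(1+C\lambda^{1/4})\Psi$. This is (7) with $\Theta=(1+C\lambda^{1/4})\Psi$, and Lemma 3 completes the proof. ∎

### 4) Proof of Theorem 3

For the lower bound, take $f(\cdot;z')=0$ and let $f(\cdot;z)$ be linear with gradient of norm $\Delta$. Use the datasets of Appendix B, and apply Lemma 2 in the direction of this gradient, with $\nu=V$ and $\mathbb ES=\tau\Delta/D$.

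For the upper bound, fix the batches and normalize $\operatorname{Var}\Phi=1$ as before. The sequence $m_t$ is nondecreasing and $\sum_t\sigma_t^2m_t\le\int m=1$. By (4), $\sum_t\sqrt{m_t}\le\sqrt\Lambda$.

We also have $\|\mathbb EG_1\|=\sqrt{m_1}\le V^{-1/2}$. Since $H_t$ is $\mathcal F_{v_{t-1}}$-measurable,
$$
\|\mathbb EG_t-\mathbb EG_{t-1}\|=\eta\,\|\mathbb E[H_tG_t]\|\le\eta L\sqrt{m_t}.
$$
Hence $\|\mathbb EG_t\|\le V^{-1/2}+\eta L\sqrt\Lambda$ for every $t$. This is a first-order form of the observation in [8], [9] that earlier noise masks a deterministic shift.

The gradient steps are nonexpansive, so $\mathbb E\|X_t-\mathbb EX_t\|^2\le dV$. The map $u$ is $(\eta L/\Delta)$-Lipschitz, so the total variance of $u(X_{t-1})$ is at most $\gamma^2$. Splitting $u(X_{t-1})$ into its mean and its fluctuation gives
$$
\sum_t\mathbb E\langle u(X_{t-1}),G_t\rangle\le\sum_t\big(\|\mathbb EG_t\|+\gamma\sqrt{m_t}\big)\le\frac\tau{\sqrt V}+(\lambda+\gamma)\sqrt\Lambda .
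$$
Lemma 3 completes the proof. ∎
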